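# Pure Differentially Private Mean Estimation Faster than Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hopkins, Kamath and Majid showed that the mean of a $d$-variate distribution with bounded covariance can be estimated under pure differential privacy from $\tilde O(d)$ samples. Their algorithm samples from a density defined by semidefinite programs, and its running time is a large polynomial. The known pure DP estimators that run in nearly linear time need $d^{3/2}$ samples.

We give a pure DP estimator that keeps their nearly optimal sample complexity, sub-Gaussian confidence bounds and robustness. On $n=Ld$ samples its expected running time is $\tilde O(nd+d^{\omega+\zeta}/L^{\omega-1})$, for any constant $\zeta>0$, where $\omega$ is the matrix multiplication exponent. With the current bound on $\omega$, it runs in nearly linear time from $d^{10/9+\zeta}$ samples, which is faster than the best known way to multiply two $d\times d$ matrices. A variant uses $\tilde O(d)$ samples and almost linear time, and is $(\varepsilon,2^{-\sqrt d})$-DP.

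The main tools are a way to answer Gaussian sum queries under pure DP whenever the summands have small spectral norm, and a fast test of that condition which errs with probability $e^{-d}$.

## 1 Introduction

Given samples from a distribution on $\mathbb R^d$ with covariance at most $I$, we want to estimate its mean while revealing almost nothing about any one sample. We work with the strictest standard form of this requirement.

**Definition 1.1** ([DMNS06]). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$ for all events $E$ and all datasets $X,X'$ differing in one entry. It is *pure* $\varepsilon$-DP if $\delta=0$.

Without privacy, $\tilde O(d)$ samples and nearly linear time suffice, even if some samples are corrupted [DHL19]. Under pure DP one has had to choose between the two. Clipping the samples and adding Laplace noise takes linear time but needs $d^{3/2}$ samples [KSU20]. Hopkins, Kamath and Majid [HKM22] need only $\tilde O(d)$ samples, but they solve a semidefinite program at every step of a log-concave sampler. This paper asks:

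> *Can a pure DP estimator beat $d^{3/2}$ samples in nearly linear time?*

We show that it can, by strengthening the main theorem of [HKM22]. Throughout, $\omega\in(2,3]$ is any constant such that $m\times m$ matrices can be multiplied in time $O(m^\omega)$. Every $\omega>9/4$ is admissible [Ope26, ABZ26].

**Theorem 1.2** (Main Theorem). *Fix $\zeta\in(0,1)$. There are constants $C,c>0$ such that the following holds. Let $n,R\ge2$, $\alpha,\varepsilon\in(0,1]$ and $\beta\in(0,1/2]$ satisfy*
$$n\ \ge\ C\,\frac{d+\log(1/\beta)}{\alpha^2\varepsilon}\,\log^Cn+C\,\frac{d\log R}{\varepsilon}.\tag{1}$$
*Then there is an $\varepsilon$-DP algorithm, running in polynomial time on all inputs, with this guarantee. Let $D$ have mean $\mu$ with $\|\mu\|\le R$ and covariance at most $I$. Given $n$ samples from $D$, of which an adversary has replaced a fraction $\eta\le c\alpha^2$, the algorithm outputs $\hat\mu$ with $\|\hat\mu-\mu\|\le\alpha$ with probability at least $1-\beta$. Its expected running time on such samples is*
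$$\tilde O\left(nd\log(1/\beta)+d^{1+\zeta}\Big(\frac{d^2}{\alpha^2\varepsilon n}\Big)^{\omega-1}\right).\tag{2}$$

Condition (1) matches the lower bound of [HKM22] up to logarithmic factors, and tolerating $\eta\le c\alpha^2$ corresponds to their error $\alpha+O(\sqrt\eta)$. The improvement is the running time. The second term of (2) is at most $d^{\omega+\zeta}$, and it decreases as $n$ grows. Balancing the two terms gives the following.

**Corollary 1.3** (Nearly linear time). *If also $n\ge d^{\zeta}\big(d^2/(\alpha^2\varepsilon)\big)^{1-1/\omega}$, the expected running time is $\tilde O(nd\log(1/\beta))$.*

For constant $\alpha,\varepsilon,\beta,R$, and up to arbitrarily small terms in the exponents, this is $d^{10/9}$ samples and time $d^{19/9}$. Even schoolbook matrix multiplication gives $d^{4/3}$ samples.

One motivation of [HKM22] was to bound the privacy loss except with probability $2^{-d^{\Omega(1)}}$, using $\tilde O(d)$ samples. We reach that goal in almost linear time with no extra samples.

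**Theorem 1.4.** *Under (1) there is an $(\varepsilon,2^{-\sqrt d})$-DP algorithm with the accuracy and robustness of Theorem 1.2 and expected running time $\tilde O(nd\log(1/\beta)+d^{2+\zeta})$.*

**What remains open.** We do not obtain pure DP, $\tilde O(d)$ samples and nearly linear time all at once. Section 7 shows that this would require a nearly linear time test for a planted rank-one matrix with error probability $e^{-d}$. Our constants and logarithmic factors are large, and we make no claim of practicality.

### 1.1 Related Work

| Algorithm | Samples | Privacy | Robust | Time |
|---|---|---|---|---|
| [KSU20], Gaussian noise | $d$ | Concentrated | No | $d^2$ |
| [KSU20], Laplace noise | $d^{3/2}$ | Pure | No | $d^{5/2}$ |
| [LKKO21] | $d^{3/2}$ | Approximate | Yes | polynomial |
| [HKM22, HKMN23] | $d$ | Pure | Yes | polynomial |
| Theorem 1.2 | $Ld$ | Pure | Yes | $Ld^2+d^{9/4}/L^{5/4}$ |
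| Corollary 1.3 | $d^{10/9}$ | Pure | Yes | $d^{19/9}$ |
| Theorem 1.4 | $d$ | $\delta=2^{-\sqrt d}$ | Yes | $d^2$ |

*Table 1: Dependence on $d$, omitting logarithms and factors $d^\zeta$.*

The closest work is [HKM22] and its successor [HKMN23], which recovers the same theorem with slightly better sample complexity. Chen, Sridharan and Steurer [CSS26] extend this approach to sparse and list-decodable mean estimation. All three run the exponential mechanism with scores given by convex relaxations. The faster estimators of [BHS23, DHK23, Ram26] satisfy approximate or concentrated DP.

Our privacy analysis uses the observation of Ghazi et al. [GKKMS24] that subsampling turns one-sided privacy into ordinary privacy. The density in Lemma 4.2 is a form of Lipschitz extension, as in [BCSZ18]. Removing a tiny $\delta$ by mixing with a uniform distribution is folklore; see [LWMW25].

Our filter descends from the nearly linear time robust estimators of [DHL19, DKKLT22], and its potential, the trace of a matrix power, comes from the latter. Noisy power iteration is studied in [HP14]. Filtering with privately released statistics appears in [LKKO21].

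Estimating spectral norms from small sketches or submatrices is well studied [LW16, BCJ20]. We need an exponentially small error probability, which we obtain by first applying Indyk's explicit spreading construction [Ind07].

## 2 Techniques

In this overview we ignore logarithms and treat $\alpha,\varepsilon$ as constants.

### 2.1 Guarded Gaussian Sums

Consider releasing $\sum_ia_i+g$ with $g\sim\mathcal N(0,I)$. This is not pure DP, because the privacy loss of record $i$ is roughly $\langle a_i,g\rangle$, which is unbounded. We therefore sometimes abort. The abort probability is chosen so that adding a record cannot raise the density of any output by much. Subsampling then supplies the opposite inequality.

Computing this probability means maximizing a quadratic over a cube. If the matrix $A$ with rows $a_i$ has small spectral norm, the quadratic is strongly concave, and a few gradient steps suffice. The only expensive step is the *guard*, which checks that $\|A\|$ is small.

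**Trading samples for time.** The power method checks the guard quickly, but errs with inverse polynomial probability. We can afford only $e^{-d}$, and reaching this by repetition costs a matrix multiplication.

With $Ld$ samples, however, $\|A\|^2$ is typically a factor $L$ below the threshold. After a suitable embedding, such a gap is visible in a random $m\times m$ submatrix with $m\approx d/L$, except with probability $e^{-m}$. Examining $L$ submatrices gives error $e^{-d}$ in time $L(d/L)^\omega$.

### 2.2 Private Mean Estimation

We then need a robust estimator that asks only polylogarithmically many Gaussian sums. Ours alternates between recentering and a noisy power iteration with clipped inner products. A large eigenvalue would make the iterates grow exponentially. They stay bounded, so the points responsible for that eigenvalue must often be clipped, and we reduce their weights.

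This succeeds with probability $1-1/\mathrm{poly}(n)$. To reach $1-\beta$ at additive cost, we privately verify the answer. If verification fails we call the algorithm of [HKM22], which happens too rarely to affect the expected time.

## 3 Preliminaries

### 3.1 Conventions

Logarithms are base 2, and $\|\cdot\|$ is the Euclidean or spectral norm. The notation $\tilde O$ hides powers of $\log n$, which may depend on $\zeta$.

Running time counts arithmetic operations, comparisons, floors, elementary functions and draws from standard one-dimensional distributions. We do not track bit lengths, and we never pack several numbers into one. As usual, privacy concerns the output and not the running time. The adversary sees the samples but not the algorithm's coins.

We assume (1) throughout Sections 3–6 and set
$$\ell=\lceil C_0\log n\rceil,\qquad\Lambda=\lceil\log(1/\beta)\rceil+\ell.$$
Here $C_0\ge10^4$ is a large constant, and $C$ is chosen after $C_0$. In particular $d$, $1/\alpha$, $1/\varepsilon$, $\Lambda$ and $\ell^{34}$ are all at most $n$. A probability is *negligible* if it is at most $n^{O(1)}2^{-\ell}$, with the exponent independent of $C_0$.

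### 3.2 Spectral Norms

**Fact 3.1** (Matrix Chernoff [Tro12]). *Let $Y_i$ be independent $m\times m$ matrices with $0\preceq Y_i\preceq\tau I$. If $t\ge6\|\sum_i\mathbf EY_i\|$, then $\Pr[\|\sum_iY_i\|\ge t]\le m2^{-t/\tau}$.*

Let $q$ be the least power of two that is at least $\log(2d)$. For $A$ of rank at most $d$, put $\Gamma(A)=\big(\operatorname{Tr}(A^\top A)^q\big)^{1/q}$. Then
$$\|A\|^2\le\Gamma(A)\le2\|A\|^2,$$
and appending a row cannot decrease $\Gamma$. For an $N\times m$ matrix, repeated squaring computes $\Gamma$ in time $\tilde O((N+m)m^{\omega-1})$.

For $A$ with $d$ columns, $\mathrm{PowerTest}(A,t,h)$ draws $h$ independent standard Gaussian vectors $g$. It accepts if all of them satisfy $\|(A^\top A/t)^qg\|\le\|g\|$.

**Lemma 3.2.** *PowerTest always accepts if $\|A\|^2\le t$. It accepts with probability at most $2^{-h}$ if $\|A\|^2\ge2t$. Appending a row to $A$ cannot increase the acceptance probability.*

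*Proof.* The first claim is clear. In the second case, a vector $g$ passes only if $|\langle g,v\rangle|\le\|g\|/(2d)$, where $v$ is a top unit eigenvector of $A^\top A$. This has probability at most $\sqrt d/(2d)\le1/2$. Finally, by rotation invariance, $g$ passes with probability $\Pr[\sum_j(\lambda_j/t)^{2q}g_j^2\le\sum_jg_j^2]$, where $\lambda_j$ are the eigenvalues of $A^\top A$. Appending a row decreases none of them. ∎

### 3.3 Privacy

We use basic composition, group privacy, the exponential mechanism [MT07], and the following theorem.

**Theorem 3.3** ([HKM22, Theorem 1.2]). *There is a polynomial-time $\varepsilon$-DP algorithm which, given $\eta$-corrupted samples from a distribution as in Theorem 1.2, with $\eta$ at most a small constant, has error at most $\alpha+O(\sqrt\eta)$ with probability $1-\beta$, provided*
$$n\ge\tilde O\Big(\frac{d+\log(1/\beta)}{\alpha^2\varepsilon}+\frac{d\log R+\min(d,\log R)\log(1/\beta)}{\varepsilon}\Big).$$

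## 4 Meta-Theorem on Guarded Gaussian Sums

**Setup.** A *sum program* with noise level $\sigma$ accesses records $(Z_i)_{i\in S}$ through at most $Q$ queries. A query is a map $a$ from records to $\mathbb R^d$, chosen using only the earlier answers. Its *matrix* $A$ has rows $a(Z_i)$. Its *ideal answer* is $A^\top\mathbf 1+\sigma g$, for a fresh $g\sim\mathcal N(0,I)$.

The program ends with a *final check*, which passes with a probability $\chi(S,y)$ depending on the records and the transcript $y$ of answers. We require
$$\chi(S\cup\{j\},y)\le e\cdot\chi(S,y).\tag{3}$$
If the check passes, the program outputs a function of $y$ with values in a fixed finite set $\mathcal Y$.

**Theorem 4.1** (Meta-Theorem). *Consider a sum program with $Q\le\ell^{10}$ and $|\mathcal Y|<2^{d\ell}$. Let $k\le n$, $d\le N\le\varepsilon k/(36\ell)$ and $1\le L\le d$. Call a query* small *if $\|A\|^2\le\sigma^2/(32Q^2\ell L)$. Algorithm 2 below, run on $k$ records, has these properties.*

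- ***Privacy.*** *It is $\varepsilon/2$-DP, with either exact or sketched guards.*
- ***Utility.*** *Conditioned on any history, a small query receives its ideal answer except with negligible probability.*
- ***Running time.*** *With exact guards, a query takes time $\tilde O(Nd^{\omega-1})$. Sketched guards are available if $\log(1/\beta)\le d$ and $L\ge C_\zeta\ell N^\zeta$, for a fixed $\zeta\in(0,1)$ and a large constant $C_\zeta$. With them every query takes polynomial time, and a small query takes time $\tilde O(Nd+N^\zeta d(d/L)^{\omega-1})$ except with negligible probability.*

### 4.1 Proof of Theorem 4.1

By scaling, take $\sigma=1$. Let $\kappa=1/(2Q)$, and let $\Pi$ denote projection onto $[0,1]^S$.

> **Algorithm 1: GuardedSum$(A)$**
> 1. *Guard.* Abort if $\Gamma(A)>\kappa/2$.
> 2. Draw $g\sim\mathcal N(0,I)$ and let $f(u)=\langle g,A^\top u\rangle+\frac12\|A^\top u\|^2-\frac\kappa2\sum_i(u_i+u_i^2)$.
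> 3. Starting from $u=0$, repeat $\ell$ times: $u\leftarrow\Pi(u+\nabla f(u)/\kappa)$.
> 4. With probability $\min(1,e^{-f(u)})$ return $A^\top\mathbf 1+g$. Otherwise abort.

> **Algorithm 2: private execution of a sum program**
> 1. Make up to $\ell$ independent attempts, stopping at the first that does not abort. In an attempt:
>    - Abort with probability $1/2$.
>    - Put each record in $S$ independently with probability $p=N/k$. Abort if $|S|>2N$.
>    - Run the program on $S$, answering queries by GuardedSum. Abort if a query aborts or the final check fails.
> 2. The result is the output of the successful attempt, or $\bot$ if there is none.
> 3. With probability $2^{-\Lambda}$, replace the result by a uniform element of $\mathcal Y\cup\{\bot\}$.

An *exact guard* computes $\Gamma(A)$. Sketched guards use the second of the following lemmas, both proved in Section 4.2.

**Lemma 4.2** (One-sided privacy). *Consider matrices with at most $n$ rows. Let $\hat p_A$ be the sub-probability density of the vector returned by GuardedSum$(A)$. If $A^+$ is $A$ with one more row, then $\hat p_{A^+}\le e^{2\kappa}\hat p_A$ everywhere. If $\|A\|^2\le\kappa^2/(8\ell)$, the abort probability is at most $ne^{-\ell}$.*

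**Lemma 4.3** (SketchTest). *Fix $\zeta\in(0,1)$. Let $d\le N\le n$, $d\le h\le n^{O(1)}$ and $C'_\zeta\ell N^\zeta\le L\le d$, for a large constant $C'_\zeta$. There is a test on $A\in\mathbb R^{N\times d}$ that runs in time $\tilde O(Nh+N^\zeta h(d/L)^{\omega-1})$. If $\|A\|\le1$, it rejects with negligible probability. If $\|A\|^2\ge L$, it accepts with probability at most $e^{-h}$.*

A *sketched guard* pads $A$ with zeros to $\lfloor2N\rfloor$ rows and applies SketchTest to $\sqrt{4L/\kappa}\,A$, with $h=d\ell+\Lambda+\ell$. If the test accepts, the guard passes. Otherwise the guard is evaluated exactly.

**Privacy with exact guards.** Fix $S$ and $j\notin S$. The density of a complete transcript is a product of at most $Q$ densities from Lemma 4.2. Given the transcript, adding $j$ appends one row to each query matrix. If $S\cup\{j\}$ passes the size check, so does $S$. Using (3), adding $j$ therefore multiplies the probability of each output in $\mathcal Y$ by at most $e^{2\kappa Q}\cdot e<8$.

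Fix $o\in\mathcal Y$, and let $P_0$ be the probability that an attempt outputs $o$ given $j\notin S$. This does not depend on record $j$. The unconditional probability lies between $(1-p)P_0$ and $(1+7p)P_0$. Changing record $j$ thus changes it by a factor of at most $(1+7p)/(1-p)\le e^{9p}$.

It remains to treat aborts. Let $s,s'\le1/2$ be the success probabilities of an attempt on two neighboring datasets. Since $s'\le1-s$,
$$1-s'\le1-s+(e^{9p}-1)s'\le e^{9p}(1-s).$$
So one attempt is $9p$-DP. As $9p\ell\le\varepsilon/4$, Algorithm 2 is $\varepsilon/4$-DP.

**Privacy with sketched guards.** A sketched guard disagrees with the exact one only if SketchTest accepts while $\Gamma(A)>\kappa/2$. In that case $\|A\|^2>\kappa/4$, so this has probability at most $e^{-h}$. On every input, the two versions are therefore within total variation distance $\ell Qe^{-h}$.

By step 3, both versions give each outcome probability at least $2^{-\Lambda-d\ell}$. Their probabilities thus agree within a factor $1+\ell Q2^{-\ell}\le e^{\varepsilon/8}$. Applying this to both neighboring datasets gives $\varepsilon/2$-DP.

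**Utility and running time.** A small query has $\|A\|^2\le\kappa^2/(8\ell L)$. By Lemma 4.2 it aborts with negligible probability. Also $\|\sqrt{4L/\kappa}\,A\|\le1$, so by Lemma 4.3 a sketched guard computes $\Gamma(A)$ with negligible probability. Steps 2–4 of GuardedSum take time $\tilde O(Nd)$, and $h=\tilde O(d)$ when $\log(1/\beta)\le d$. ∎

### 4.2 Proofs of Lemmas

*Proof of Lemma 4.2.* Suppose $A$ passes the guard. Then the Hessian $AA^\top-\kappa I$ of $f$ lies between $-\kappa I$ and $-\kappa I/2$. So the update in step 3 contracts distances by a factor $1/2$, and it fixes the maximizer $u^*$ of $f$ on the cube.

The updated point $u^+$ maximizes, over $z$ in the cube, the lower bound $f(u)+\langle\nabla f(u),z-u\rangle-\frac\kappa2\|z-u\|^2$ on $f(z)$. Taking $z=u$ and $z=u^*$, and using concavity, gives
$$f(u^+)\ge f(u),\qquad f(u^+)\ge f(u^*)-\tfrac\kappa2\|u-u^*\|^2.$$
Since $f(0)=0$ and $4^{1-\ell}n\le1$, the final iterate satisfies $\max(0,f(u^*)-\kappa)\le f(u)\le f(u^*)$.

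Let $\varphi$ be the standard Gaussian density. For $y=A^\top\mathbf 1+g$, expanding the square shows
$$p_A(y):=\varphi(g)e^{-f(u^*)}=\min_{u\in[0,1]^S}\varphi\big(y-A^\top(\mathbf 1-u)\big)\exp\Big(\frac\kappa2\sum_i(u_i+u_i^2)\Big).$$
We have just shown that $p_A\le\hat p_A\le e^\kappa p_A$. Setting the new coordinate of $u$ to 1 gives $p_{A^+}\le e^\kappa p_A$. If $A^+$ fails the guard, then $\hat p_{A^+}=0$. If it passes, so does $A$, and the first claim follows.

Now suppose $\|A\|^2\le\kappa^2/(8\ell)$. The guard passes, and each row $a_i$ has $\Pr[\langle a_i,g\rangle>\kappa/2]\le e^{-\ell}$. If no row exceeds this bound, then $f\le0$ on the cube, and step 4 does not abort. ∎

Sampling rows and columns can miss a singular vector supported on few coordinates. The next lemma rules this out deterministically. It is a version of Indyk's construction [Ind07], and is proved in Appendix A.

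**Lemma 4.4** (Spreading). *Fix $\zeta\in(0,1)$. For every $r$ there is a linear isometry $F_r:\mathbb R^r\to\mathbb R^{r'}$, computable and applicable deterministically in time $r\operatorname{polylog}(2r)$, such that $r'\le r\operatorname{polylog}(2r)$ and every unit vector $x$ satisfies*
$$\sum_j\min\{(F_rx)_j^2,1/r\}\ge c_\zeta r^{-\zeta}.\tag{4}$$

*Proof of Lemma 4.3.* Apply Lemma 4.4 with $\zeta/12$. There is $\xi=\Theta(N^{-\zeta/12})$, with $\xi\le1$, such that $F_N$ and $F_d$ have at most $N/\xi$ and $d/\xi$ rows respectively, and both satisfy (4) with right side $\xi$. Set
$$A'=F_NAF_d^\top,\qquad m=\frac{257\,\ell d}{\xi^4L},\qquad\tau=\frac{16m}{\xi^2N}.$$
The bounds on $L$ give $m\le d$ and $\xi m\ge257\ell$.

A *trial* puts each column of $A'$ in a set $J$ with probability $m/d$, and each row in a set $I$ with probability $m/N$, all independently. Call a row *heavy* if its restriction to $J$ has squared norm above $\tau$. The trial passes if the following hold, checked in order:

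1. $|I|,|J|\le2m/\xi$.
2. At most $\xi m/4$ rows in $I$ are heavy.
3. The submatrix $B$ formed by the other rows of $I$ and the columns $J$ has $\Gamma(B)\le2\tau\ell$.

The test accepts if $\lceil16h/(\xi m)\rceil$ independent trials all pass.

*Running time.* Computing $A'$ takes time $\tilde O(Nd)$, and each trial takes $\tilde O(N+(m/\xi)^\omega)$. The total is $\tilde O(Nh+\xi^{-12}h(d/L)^{\omega-1})$, as claimed.

*The case $\|A\|\le1$.* Condition 1 fails with negligible probability, by Chernoff's bound. Fix $J$ with $|J|\le2m/\xi$, and let $A'_J$ consist of these columns. Then $\|A'_J\|\le1$, so $\|A'_J\|_F^2\le2m/\xi$ and at most $\xi N/8$ rows are heavy. In expectation $I$ contains at most $\xi m/8$ of them, so condition 2 fails with probability at most $e^{-\xi m/24}\le e^{-\ell}$.

The matrix $B^\top B$ is a sum of independent terms of norm at most $\tau$, and its mean has norm at most $m/N\le\tau$. By Fact 3.1, $\|B\|^2\le\tau\ell$ except with negligible probability, which gives condition 3. A union bound over the trials finishes this case.

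*The case $\|A\|^2\ge L$.* A top right singular vector $v$ of $A'$ is a unit vector in the range of $F_d$. The sum $d\sum_{j\in J}\min\{v_j^2,1/d\}$ has independent terms in $[0,1]$, and its mean is at least $\xi m$ by (4). It is therefore at least $\xi m/2$ except with probability $e^{-\xi m/8}$. In that case
$$\|A'_J\|^2\ge\|A\|^2\sum_{j\in J}v_j^2\ge\frac{L\xi m}{2d}.$$

Fix such a $J$. A top left singular vector $u$ of $A'_J$ lies in the range of $F_N$ and does not depend on $I$. By the same argument, $\sum_{i\in I}\min\{u_i^2,1/N\}\ge\xi m/(2N)$ except with probability $e^{-\xi m/8}$. If condition 2 holds, removing the heavy rows reduces this sum by at most $\xi m/(4N)$. Hence
$$\|B\|^2\ge\frac{L\xi m}{2d}\cdot\frac{\xi m}{4N}=\frac{257}{8}\cdot\frac{\ell m}{\xi^2N}>2\tau\ell,$$
and condition 3 fails. So a trial passes with probability at most $2e^{-\xi m/8}\le e^{-\xi m/16}$, and all trials pass with probability at most $e^{-h}$. ∎

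## 5 Coarse Estimation

We first reduce $R$ to $\mathrm{poly}(d)$. We use a private histogram in the spirit of [KV18], taken over several randomly shifted grids.

**Theorem 5.1.** *There is an $\varepsilon/4$-DP algorithm, running in time $\tilde O(nd\Lambda)$, with the following guarantee for $\eta\le0.01$. There is a random set $\mathcal C$ of at most $\Lambda2^d$ points, independent of the samples and all within distance $12d^2$ of $\mu$, which contains the output $c_0$ except with probability $3\cdot2^{-\Lambda}$.*

*Proof.* Take $\Lambda$ grids of cubes of side $16d^{3/2}$, with independent uniform shifts. From each grid take a box of at most $(R+2)^d$ cells covering $[-R,R]^d$. The score of a cell is the number of samples in it. Choose a cell with probability proportional to $\exp(\varepsilon\cdot\mathrm{score}/8)$, and output its center. Scores have sensitivity 1, so this is $\varepsilon/4$-DP.

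At most $n\Lambda$ cells are occupied, and sorting finds their scores. Write each weight as $1+(\exp(\varepsilon\cdot\mathrm{score}/8)-1)$. This expresses the distribution as a mixture of the uniform distribution and a distribution on occupied cells, which gives the running time.

Let $\mathcal B$ be the ball of radius $4\sqrt d$ about $\mu$, and let $\mathcal C$ consist of the centers of the cells meeting $\mathcal B$. There are at most $2^d$ of these per grid, each within distance $4\sqrt d+8d^2\le12d^2$ of $\mu$.

Each grid cuts $\mathcal B$ with probability at most $1/2$, so some cell contains $\mathcal B$ except with probability $2^{-\Lambda}$. By Markov's inequality, a clean sample lies outside $\mathcal B$ with probability at most $1/16$. By Hoeffding's inequality, $\mathcal B$ contains at least $0.9n$ of the given samples except with probability $2^{-\Lambda}$.

In that case some cell has score at least $0.9n$, while cells missing $\mathcal B$ have score at most $0.1n$. One of the latter is chosen with probability at most $\Lambda(R+2)^de^{-\varepsilon n/10}\le2^{-\Lambda}$. ∎

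## 6 Fine Estimation

### 6.1 Preliminaries

Let $\theta=10^{-6}$, $b=\lceil81/(\theta\alpha)^2\rceil$ and $k=\lfloor n/b\rfloor$. Split the first $kb$ samples into $k$ fixed buckets of size $b$, with averages $\bar X_i$. The records and their target are
$$Z_i=\tfrac{\sqrt b}{3}(\bar X_i-c_0),\qquad\nu=\tfrac{\sqrt b}{3}(\mu-c_0).$$
Let $Z_i^\circ$ be the record computed from the uncorrupted samples, with the same $c_0$. The vectors $Z_i^\circ-\nu$ do not involve $c_0$. They are independent and centered, with covariance at most $I/9$.

Choose the constant in Theorem 1.2 so that $\eta\le\theta^2/(16b)$. Then at most $\theta^2k/8$ records are corrupted. We will use a value $N$ with
$$(d+\log(1/\beta))\,\ell^{33}\le N\le\varepsilon k/(36\ell),\tag{5}$$
which exists by (1). Note that $N\ge\Lambda\ell^{32}$.

**Assumption 6.1.** *We have $\|\nu\|\le4n^{5/2}$, and there is a set $G\subseteq S$ such that*

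- *$(1-\theta^2)N\le|G|\le|S|\le(1+\theta^2)N$;*
- *$\|Z_i-\nu\|\le\sqrt d/\theta$ for all $i\in G$;*
- *$\frac1N\sum_{i\in G}(Z_i-\nu)(Z_i-\nu)^\top\preceq I$.*

**Lemma 6.2.** *The set $S$ drawn in an attempt of Algorithm 2 satisfies Assumption 6.1 except with negligible probability.*

*Proof.* The bound on $\nu$ follows from Theorem 5.1. Call $i$ *far* if $\|Z_i^\circ-\nu\|>\sqrt d/\theta$, which has probability at most $\theta^2/9$. By Chernoff's bound, except with negligible probability, $|S|$ is within $\theta^2N/4$ of $N$, and $S$ has at most $\theta^2N/4$ far and at most $\theta^2N/4$ corrupted indices. Let $G$ consist of the remaining indices of $S$. The last condition follows from Fact 3.1, applied with $t=N$ and $\tau=d/\theta^2$ to the matrices $\mathbb 1[i\in S,\ i\text{ not far}]\,(Z_i^\circ-\nu)(Z_i^\circ-\nu)^\top$. ∎

### 6.2 Main Algorithm and Theorem

Let $\psi(s)=\max(-1,\min(1,s))$, and set
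$$Q=\ell^{10},\qquad\sigma^2=\frac1{2d\ell Q},\qquad\lambda_0=2^{\lceil\log(50n^5)\rceil}\theta^{-2}.$$
We write $\mathrm{Sum}(a_i)$ for the answer to the query with rows $a_i$.

> **Algorithm 3: FineEstimation**
> 1. Set $c=0$ and $w_i=\mathbb 1[\|Z_i\|^2\le\lambda_0/2]$.
> 2. For $\lambda=\lambda_0,\lambda_0/2,\dots,2\theta^{-2}$, run one *stage*:
>    - *Recenter.* Set $c\leftarrow c+\sqrt\lambda\,\mathrm{Sum}\big(w_i(Z_i-c)/(N\sqrt\lambda)\big)$. Then let $x_i=2(Z_i-c)/\sqrt\lambda$.
>    - *Filter.* Run $\ell^8$ epochs. In an epoch, set $y_0=0$ and compute $y_t=\mathrm{Sum}\big(w_i\psi(\langle x_i,y_{t-1}\rangle)x_i/N\big)$ for $t=1,\dots,\ell$. Then multiply each $w_i$ by $1-\frac1\ell\sum_{t=1}^\ell\psi(\langle x_i,y_t\rangle)^2$.
> 3. *Final check.* Require that:
>    - $\|c\|\le\sqrt{\lambda_0}$;
>    - $\sum_iw_i+\mathrm{Laplace}(1)\ge3N/4$;
>    - $\mathrm{PowerTest}(\cdot,\theta^{-2},\Lambda)$ accepts the matrix with rows $\sqrt{w_i/N}(Z_i-c)$.
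> 4. Output the point $\hat c$ of $d^{-1/2}\mathbb Z^d$ nearest to $c$.

This is a sum program. The center $c$ is a function of the transcript, and $w_i\in[0,1]$ is a function of $Z_i$ and the transcript. Condition (3) follows from Lemma 3.2 and the ratio bound for the Laplace density. There are at most $Q$ queries and fewer than $2^{d\ell}$ outputs.

**Theorem 6.3.** *Suppose Assumption 6.1 holds and all queries receive their ideal answers. Except with negligible probability, every query has $\|A\|^2\le36/N$ and the final check passes.*

We prove this in Sections 6.3 and 6.4, where all answers are ideal. Define
$$M(w,c)=\frac1N\sum_{i\in S}w_i(Z_i-c)(Z_i-c)^\top,\qquad\mathrm{loss}(w)=\frac1N\sum_{i\in G}(1-w_i).$$
Call a noise vector $\sigma g$ *short* if $\|\sigma g\|^2\le1/Q$. Except with negligible probability, all noise vectors are short.

### 6.3 Recentering

**Lemma 6.4.** *Suppose Assumption 6.1 holds, $\lambda\ge\theta^{-2}$, $M(w,c)\preceq\lambda I$ and $\mathrm{loss}(w)\le150\theta$. Then $\|c-\nu\|\le1.1\sqrt\lambda$. Moreover, after a recentering step with short noise,*
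$$\frac1N\sum_{i\in S}w_ix_ix_i^\top\preceq36I,\qquad\frac1N\sum_{i\in G}x_ix_i^\top\preceq\theta I.\tag{6}$$

*Proof.* Let $W=\frac1N\sum_Gw_i$, so that $|W-1|\le151\theta$. Minkowski's inequality in the direction of $c-\nu$ gives $\sqrt W\|c-\nu\|\le\sqrt\lambda+1$, which implies the first claim.

The new center $c'$ satisfies
$$c'-\nu=(1-W)(c-\nu)+\frac1N\sum_Gw_i(Z_i-\nu)+\frac1N\sum_{S\setminus G}w_i(Z_i-c)+\sqrt\lambda\,\sigma g.$$
The first term has norm at most $167\theta\sqrt\lambda$, and the last at most $\theta\sqrt\lambda$. By Cauchy–Schwarz, the middle terms have norms at most $\sqrt2$ and $\sqrt{2\theta^2\lambda}$. Since $1\le\theta\sqrt\lambda$, we get $\|c'-\nu\|\le200\theta\sqrt\lambda$, and hence $\|c'-c\|\le1.2\sqrt\lambda$.

By Minkowski's inequality again, the two matrices in (6) have norms at most
$$\frac4\lambda\big(\sqrt\lambda+\sqrt2\cdot1.2\sqrt\lambda\big)^2\le36\quad\text{and}\quad\frac4\lambda\big(1+\sqrt2\cdot200\theta\sqrt\lambda\big)^2\le(600\theta)^2\le\theta.\qquad∎$$

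### 6.4 Filtering

Weights only decrease, so (6) persists throughout a stage. We first show that little of the removed weight belongs to $G$.

**Lemma 6.5** (Inliers are kept). *Consider an epoch in which (6) holds and the noise is short. Let $Nr$ be the total weight removed, and $Nr_G$ the weight removed from $G$. Then $r_G\le72\theta r+2\theta/Q$.*

*Proof.* Let $e_t=\frac1N\sum_Sw_i\psi(\langle x_i,y_t\rangle)^2$, and let $e_t^G$ be the same sum over $G$. Then $e_0=0$, and $r$ and $r_G$ are the averages of $e_t$ and $e_t^G$ over $t=1,\dots,\ell$. By Cauchy–Schwarz and (6), the noiseless part of $y_t$ has squared norm at most $36e_{t-1}$. Therefore
$$e_t^G\le\theta\|y_t\|^2\le72\theta e_{t-1}+2\theta/Q.$$
Averaging over $t$ proves the claim. ∎

Next we show that an epoch makes progress on any large eigenvalue. To handle the nonlinearity, we couple two runs that start at different points and share all later noise.

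**Lemma 6.6** (Progress). *Let $|S|\le2N$ and $s=\ell^2$. Let $M$ and $M'$ be the values of $\frac1N\sum_Sw_ix_ix_i^\top$ before and after an epoch. If $2\le\|M\|\le36$, then*
$$\mathbf E\operatorname{Tr}(M')^{2s+1}\le\Big(1-\frac1{384\ell^5}\Big)\operatorname{Tr}M^{2s+1}.$$

*Proof.* Put $\rho=\|M\|$, $B=M/\rho$, $\phi(j)=\operatorname{Tr}B^j\ge1$ and $\tau_i=x_i^\top B^{2s}x_i$. Call $i$ *clipped* if $|\langle x_i,y_t\rangle|\ge1$ for some $t\le\ell$, and let $\pi_i$ be the probability of this. The numbers
$$\gamma_i=\frac{w_i\tau_i}{\rho N\phi(2s+1)}$$
are nonnegative and sum to 1. We will show that
$$\sum_i\gamma_i\pi_i\ge\frac1{384\ell^4}.\tag{7}$$

*The coupling.* Draw independent $z\sim\mathcal N(0,\sigma^2(I-B^{2s}))$ and $v\sim\mathcal N(0,\sigma^2B^{2s})$. Start two runs at $y_1=z+v$ and $y_1'=z-v$. Give them the same noise afterwards, and continue both to time $\ell+1$. Each run has the correct distribution, because both starting points have law $\mathcal N(0,\sigma^2I)$.

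Let $K$ be the set of indices clipped in at least one run, and define
$$\Delta=\frac1{\rho N}\sum_{i\in K}w_ix_ix_i^\top,\qquad u_t=\frac{y_t-y_t'}{\rho^{t-1}},\qquad\bar u_t=B^{t-1}u_1.$$
The difference quotients of $\psi$ lie in $[0,1]$, and equal 1 on $[-1,1]$. Hence, for $t\le\ell$, we have $u_{t+1}=B_tu_t$ for a matrix with $0\preceq B_t\preceq B$ and $B-B_t\preceq\Delta$.

It follows that $\bar u_{t+1}-u_{t+1}=B_t(\bar u_t-u_t)+(B-B_t)\bar u_t$. Since $\|B_t\|\le1$ and $(B-B_t)^2\preceq B-B_t\preceq\Delta$,
$$\|\bar u_{\ell+1}\|\le\|u_{\ell+1}\|+\sum_{t=1}^\ell\sqrt{\bar u_t^\top\Delta\bar u_t}.\tag{8}$$

*Bounding the terms.* The noiseless part of any iterate has norm at most $\sqrt{72}$. Thus $\|u_{\ell+1}\|\le17\cdot2^{-\ell}$, and so $2\|u_{\ell+1}\|^2\le\sigma^2\le\sigma^2\phi(2s)$.

Hölder's inequality and $\phi\ge1$ give $\phi(2s)\le d^{1/(\ell+1)}\phi(2s+2\ell)\le2\phi(2s+2\ell)$. Therefore
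$$\mathbf E\|\bar u_{\ell+1}\|^2=4\sigma^2\phi(2s+2\ell)\ge2\sigma^2\phi(2s).$$
Squaring (8) and taking expectations yields
$$\sigma^2\phi(2s)\le2\ell\sum_{t=1}^\ell\mathbf E\,\bar u_t^\top\Delta\bar u_t.\tag{9}$$

The variable $\langle x_i,\bar u_t\rangle$ is a centered Gaussian of variance at most $4\sigma^2\tau_i$, and $\Pr[i\in K]\le2\pi_i$. By Cauchy–Schwarz,
$$\mathbf E\big[\mathbb 1[i\in K]\langle x_i,\bar u_t\rangle^2\big]\le4\sqrt6\,\sigma^2\tau_i\sqrt{\pi_i}.$$
Substituting into (9), and using $\phi(2s+1)\le\phi(2s)$, gives $1\le8\sqrt6\,\ell^2\sum_i\gamma_i\sqrt{\pi_i}$. Jensen's inequality now gives (7).

*The potential.* If $e$ is a unit eigenvector of $M'$, then $e^\top M^{2s}e\ge(e^\top Me)^{2s}\ge(e^\top M'e)^{2s}$. So, with $w_i'$ the new weights,
$$\operatorname{Tr}(M')^{2s+1}\le\operatorname{Tr}(M'M^{2s})=\frac{\rho^{2s}}N\sum_iw_i'\tau_i.$$
A clipped point loses at least a $1/\ell$ fraction of its weight, so $\mathbf Ew_i'\le w_i(1-\pi_i/\ell)$. The right side thus has expectation at most $\big(1-\frac1\ell\sum_i\gamma_i\pi_i\big)\operatorname{Tr}M^{2s+1}$, and (7) completes the proof. ∎

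*Proof of Theorem 6.3.* Consider a stage whose filter starts with $\|M\|\le36$. The matrix $M$ only decreases, and $\operatorname{Tr}M^{2s+1}\ge1$ as long as $\|M\|>2$. Apply Lemma 6.6 in each epoch to the quantity $\mathbb 1[\|M\|>2]\operatorname{Tr}M^{2s+1}$. The stage ends with $\|M\|>2$ with probability at most
$$d\cdot36^{2\ell^2+1}e^{-\ell^3/384}\le2^{-\ell}.$$
Exclude this event for every stage, and assume all noise is short.

We claim that each stage begins with $M(w,c)\preceq\lambda I$ and $\mathrm{loss}(w)\le150\theta$. Initially, the first bound holds by step 1 and $|S|\le2N$. The loss is initially zero, since $\|Z_i\|\le5n^{5/2}/\theta$ on $G$.

Suppose the claim holds up to a given stage. Lemma 6.4 gives (6) for that stage. The stage ends with $\|M\|\le2$, which says that $M(w,c)\preceq(\lambda/2)I$. Now sum Lemma 6.5 over all epochs so far. There are at most $Q$ of them, and they remove total weight at most $2N$, so $\mathrm{loss}(w)\le146\theta$. This proves the claim.

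By the claim, recentering queries have $\|A\|^2\le1/N$. By (6), filter queries have $\|A\|^2\le36/N$.

At the end, $M(w,c)\preceq\theta^{-2}I$, so PowerTest accepts. Lemma 6.4 gives $\|c\|\le\|\nu\|+1.1/\theta\le\sqrt{\lambda_0}$. Finally $\sum_iw_i\ge0.9N$, so the Laplace test fails with negligible probability. ∎

### 6.5 Confidence Bounds

The final check certifies the output with much higher confidence than Theorem 6.3 provides.

**Lemma 6.7.** *However the guards are implemented, an attempt outputs $\hat c$ with $\|\hat c-\nu\|>3/\theta$ with probability at most $4\cdot2^{-\Lambda}$.*

*Proof.* We use the median-of-means argument of [LM19]. Fix $S$ with $|S|\le2N$, and let
$$\Psi=\sup_{\|v\|=1}\sum_{i\in S}\min\{1,|\langle Z_i^\circ-\nu,v\rangle|/48\}.$$
Symmetrization and contraction give $\mathbf E\Psi\le\frac{2N}{3\cdot48}+\frac4{48}\sqrt{2Nd/9}\le N/16$. By the bounded differences inequality, $\Pr[\Psi>N/8]\le e^{-N/256}$.

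Since $N\ge\Lambda\ell^{32}$, each of the following events has probability at most $2^{-\Lambda}$:

- $|S|\le2N$ and $\Psi>N/8$;
- $S$ contains more than $N/8$ corrupted records;
- the Laplace variable exceeds $N/4$;
- PowerTest accepts although $\|M(w,c)\|\ge2\theta^{-2}$.

Suppose none occurs and the check passes. Then $\sum_iw_i\ge N/2$. Let $v$ be the direction of $c-\nu$. At most $N/4$ records in $S$ have $|\langle Z_i-\nu,v\rangle|>48$, so the others carry weight at least $N/4$. If $\|c-\nu\|>48$, this gives
$$\tfrac14(\|c-\nu\|-48)^2\le v^\top M(w,c)v\le2\theta^{-2}.$$
Hence $\|c-\nu\|\le48+2\sqrt2/\theta$. Rounding adds at most $1/2$. ∎

### 6.6 Proofs of Theorems 1.2 and 1.4

The complete estimator has three steps.

1. Compute $c_0$ by Theorem 5.1.
2. Run Algorithm 2 with the program of Algorithm 3. If it returns $\hat c\ne\bot$, output $c_0+3\hat c/\sqrt b$.
3. Otherwise apply Theorem 3.3 to the samples $X_i-c_0$, with radius $12d^2$, accuracy $\alpha/2$, privacy $\varepsilon/4$ and failure probability $2^{-d-\Lambda}/\Lambda$. Add $c_0$ to its answer.

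*Proof of Theorem 1.2.* Choose
$$N=\min\Big\{\frac{\varepsilon k}{36\ell},\ (d^2+\log(1/\beta))\ell^{33}\Big\},\qquad L=\min\Big\{d,\frac N{d\ell^{33}}\Big\}.$$
These satisfy (5) and $L\ge1$. Use sketched guards if Theorem 4.1, with $\zeta/6$ in place of $\zeta$, allows them. Otherwise use exact guards.

*Privacy.* The three steps cost $\varepsilon/4+\varepsilon/2+\varepsilon/4=\varepsilon$.

*Accuracy.* By Lemma 6.7 and the choice of $b$, step 2 outputs a point farther than $\alpha$ from $\mu$ with probability at most $(4\ell+1)2^{-\Lambda}$.

For step 3, condition (1) supplies the samples that Theorem 3.3 needs. Its error is at most $\alpha$ when the constant bounding $\eta/\alpha^2$ is small. The center $c_0$ depends on the data, so we take a union bound over the at most $\Lambda2^d$ centers in $\mathcal C$. Step 3 succeeds for all of them except with probability $2^{-\Lambda}$. Including Theorem 5.1, the total failure probability is at most $(4\ell+5)2^{-\Lambda}\le\beta$.

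*Running time.* We have
$$\frac{36}N\le\frac1{64d\ell^{32}L}=\frac{\sigma^2}{32Q^2\ell L},$$
so a query with $\|A\|^2\le36/N$ is small. Except with probability $2^{-\ell}$, some attempt survives its initial coin flip. Couple the first such attempt with an ideal execution that uses the same Gaussians. By Lemma 6.2 and Theorems 6.3 and 4.1, except with negligible probability this attempt asks only small queries, answers them within the time bound of Theorem 4.1, and succeeds.

Step 3 is therefore reached with negligible probability. All exceptional events cost time $n^{O(1)}$, so for large $C_0$ they add $O(1)$ to the expectation.

Apart from the guards, the time is $\tilde O(nd\log(1/\beta))$. For the guards there are three cases. In the last two, $N=\tilde O(Ld)\le\tilde O(d^2)$.

- If $\log(1/\beta)>d$, exact guards cost $\tilde O(Nd^{\omega-1})\le\tilde O(nd\log(1/\beta))$.
- If $\log(1/\beta)\le d$ and guards are sketched, they cost $\tilde O(nd+d^{1+\zeta}(d/L)^{\omega-1})$.
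- If $\log(1/\beta)\le d$ and guards are exact, then $L=\tilde O(N^{\zeta/6})$, so $L^\omega=\tilde O(d^\zeta)$. They cost $\tilde O(Ld^\omega)=\tilde O(d^{1+\zeta}(d/L)^{\omega-1})$.

Finally, either $L=d$, in which case $d^{1+\zeta}\le nd$, or $d/L=\tilde O(d^2/(\alpha^2\varepsilon n))$. This proves (2). ∎

*Proof of Theorem 1.4.* Take $L=1$ and the smallest $N$ allowed by (5). If $\log(1/\beta)>d$, use exact guards as above.

Otherwise $N=\tilde O(d)$. In the sketched guard, replace SketchTest by $\mathrm{PowerTest}(A/\sigma,\kappa/8,h)$ with $h=\lceil\sqrt d\rceil+\ell$. This always accepts a small query. It requires polylogarithmically many products of a $d\times d$ matrix with a $d\times\lceil\sqrt d\rceil$ matrix, each of which takes time $O(d^{2+\zeta})$ [Uzn26, ABZ26].

By Lemma 3.2, on every input the output is within total variation distance $\ell Q2^{-h}$ of the output with exact guards, which is $\varepsilon$-DP. The algorithm is thus $(\varepsilon,\delta)$-DP with $\delta=(1+e^\varepsilon)\ell Q2^{-h}\le2^{-\sqrt d}$. The rest of the analysis is unchanged. ∎

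## 7 Towards Lower Bounds

The second term of (2) is the cost of detecting a large singular value with error probability $e^{-d}$. Every pure DP mean estimator solves an average-case version of this task. The proof is a packing argument in the style of [HT10, GH22].

Let $n\ge2d$, and let $W$ be an $n\times d$ standard Gaussian matrix. Independently, let $v$ be uniform in the unit ball of $\mathbb R^d$, and let $u=(n/d)\mathbf 1_U-\mathbf 1$ for a random set $U\subseteq[n]$ of size $d$. Typically $\|uv^\top\|^2/\|W\|^2=\Theta(n/d)$, which is the gap that our algorithm exploits.

**Theorem 7.1.** *Suppose a $1$-DP algorithm, given $n$ samples from $\mathcal N(\mu,I)$ with $\|\mu\|\le1$, has error at most $0.01$ with probability $0.9$, and has expected running time at most $T$. Then there is a test, running in time $O(T+nd)$, that accepts $W$ with probability at least $0.8$ and accepts $W+uv^\top$ with probability at most $e^{-d}$.*

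*Proof.* The test draws $\mu$ uniformly from the unit ball, adds it to every row of its input, and runs the estimator for $10T$ steps. It accepts if the estimator returns a point within $0.01$ of $\mu$. By Markov's inequality, it accepts $W$ with probability at least $0.8$.

For the second claim we may drop the time limit, since this only increases the acceptance probability. The estimator's input differs in only $d$ rows from $W+\mathbf 1(\mu-v)^\top$. On the latter input, the estimator depends on $(\mu,v)$ only through $\mu-v$, which lies in the ball of radius 2.

Let $V$ be the volume of the unit ball. The pair $(\mu,\mu-v)$ has density at most $V^{-2}$. So on the latter input, the estimate is within $0.01$ of $\mu$ with probability at most $V^{-2}\cdot2^dV\cdot0.01^dV=0.02^d$. By group privacy, the test accepts with probability at most $(0.02e)^d\le e^{-d}$. ∎

Theorem 7.1 is a reduction and does not prove a lower bound on time. We do not know whether such a test exists in nearly linear time when $n=\tilde O(d)$.

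## A Deferred Proofs

We use the following consequence of the extractor construction of [GUV09].

**Fact A.1.** *Fix $\zeta'\in(0,1)$. For integers $0\le s\le a$, let $M=2^{\lceil(1-\zeta')s\rceil}$. There is a map $E:[2^a]\times[D]\to[M]$, with $D=\mathrm{poly}(a)$ and computable in time $\mathrm{poly}(a)$, with this property. If $i$ is uniform on a set of size at least $2^s$, and $j$ is independent and uniform on $[D]$, then $E(i,j)$ is within total variation distance $1/4$ of uniform.*

*Proof of Lemma 4.4.* For $r<4$ take the identity, so assume $r\ge4$. Put $\zeta'=\zeta/3$. Call a unit vector $(K,\rho)$-*spread* if deleting fewer than $K$ coordinates always leaves squared norm at least $\rho$. Every unit vector is $(1,1)$-spread.

*An uncertainty principle.* Let $H$ be the orthogonal Hadamard matrix of order $t$. For index sets with $|I|+|J|\le\sqrt t$, the corresponding submatrix of $H$ has norm at most $\sqrt{|I||J|/t}\le1/2$. Hence $\|z_I\|^2+\|(Hz)_J\|^2\le\frac32\|z\|^2$ for all $z$. So deleting at most $\sqrt t$ coordinates of $(z,Hz)/\sqrt2$ leaves squared norm at least $\|z\|^2/4$.

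*One round.* Let $x$ be $(K,\rho)$-spread with $K=2^s\le r$, and pad its length to $2^a\ge r$. Form $M$ buckets using Fact A.1: for each $i$ and $j$, place a copy of $x_i/\sqrt D$ in bucket $E(i,j)$. Pad each bucket with zeros to the smallest possible length that is a power of two and at least $r/M$. Then replace each bucket $z$ by $(z,Hz)/\sqrt2$. This map is an isometry, multiplies the dimension by $O(D)$, and takes nearly linear time.

Delete fewer than $\frac12\sqrt{rM}$ coordinates of the result. Call a bucket *bad* if it loses more than $\sqrt{r/M}$ coordinates. Fewer than $M/2$ buckets are bad. By Fact A.1, fewer than $K$ indices $i$ have all their copies in bad buckets. The other buckets therefore hold squared norm at least $\rho/D$, and a quarter of it survives.

So the result is $(K',\rho/(4D))$-spread, where $K'$ is the largest power of two not exceeding $\frac12\sqrt{rM}$. We have $1\le K'\le r$ and $K'\ge\frac14r^{1/2}K^{(1-\zeta')/2}$.

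*Iteration.* By induction, after $t$ rounds $K\ge r^{1-\zeta'-2^{-t}}/16$. Let $F_r$ consist of $\lceil\log(1/\zeta')\rceil$ rounds, a constant number. Then every unit vector in its range is $(K,\rho)$-spread with $K\ge r^{1-2\zeta'}/16$ and $\rho\ge1/\operatorname{polylog}(2r)$.

Delete the $K-1$ largest coordinates of such a vector. Each remaining coordinate $z_j$ has $z_j^2\le1/K$, so $\min\{z_j^2,1/r\}\ge(K/r)z_j^2$. The left side of (4) is thus at least $\rho K/r\ge c_\zeta r^{-\zeta}$. ∎
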